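\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{Growth of the Optimal Peak Gain in Output-feedback Control with Unknown Time-varying Sensor Sensitivity: Dwell Time, Non-triangular Uncertainty and Stochastic Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines how large the transient of an output-feedback loop must be when the sensor sensitivity varies arbitrarily within a range of ratio $\kappa$. The transient is measured by the peak gain from the initial state to the state and input. Each subsystem has a controllable and observable single-input single-output linear part, of relative degree $r$. The lower bounds assume a real unstable pole. The upper bounds assume that the uncertainty and the dwell time are below thresholds independent of $\kappa$. Firstly, for a single exactly known loop, the best gain of linear controllers, time-varying ones included, is of order $\kappa^r$, while that of nonlinear controllers is of order $(\ln\kappa)^r$. Secondly, for a single noise-free loop with actuator dwell time $\tau$ and non-triangular uncertainty of size $\hbar$, the best gain is of order $(\ln\kappa)^r\exp(\Theta(\sqrt{\tau_*\ln\kappa}))$, where $\tau_*=\tau+\hbar^{1/(r-2)}$ if $r\ge3$ and $\tau_*=\tau$ otherwise. Non-triangular uncertainty thus acts as a dwell time, whereas small triangular uncertainty leaves the order unchanged. Thirdly, if $r\ge3$ and state-dependent noise accompanies the non-triangular uncertainty, the mean-square peak gain is at least a positive power of $\kappa$. Conversely, for each $\varepsilon\in(0,1]$, one decentralized sampled-data controller, which does not depend on $\kappa$, stabilizes the stochastic interconnected system with gain $O(\kappa^\varepsilon)$, provided that uncertainty and noise are small enough in terms of $\varepsilon$.
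\end{abstract}

\section{Introduction}
The sensitivity of a sensor drifts with temperature, load and age. The controller then receives $y=\theta(t)x_1$ in place of the output $x_1$, and knows only a range for $\theta(t)$. In a networked loop its actions are limited as well. Event-triggered control \cite{tabuada} saves transmissions by updating the input only when needed, and an implementation must keep a positive dwell time between updates. Both limitations delay the moment at which the controller learns how large the state is, and an unstable plant diverges during the delay.

Several output-feedback schemes cope with unknown sensitivity. The dual-domination design of \cite{chen} stabilizes triangular systems of linear growth when the sensitivity error is small. Stochastic strict-feedback systems were treated in \cite{li}, and sensitivity ranges of arbitrary size in \cite{koo}. Interconnected systems raise the further difficulty that their couplings need not be triangular \cite{cai}. Sun, Song and Lv \cite{sun} brought these issues together, and proposed a decentralized event-triggered scheme for stochastic non-triangular interconnected systems with unknown time-varying sensitivity. These works give sufficient conditions for stability. They do not determine how large a transient the sensor makes unavoidable, or how much of it is due to dwell time, non-triangular structure, noise, or the choice of a linear design.

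Some related limits are known. The achievable margin for a constant unknown gain was computed for linear time-invariant controllers in \cite{kt}, and periodic compensation can enlarge it \cite{kpt}. Nonlinear feedback can outperform linear feedback on particular uncertain systems \cite{blanchini} and on a scalar plant with random multiplicative observation noise \cite{ding}. Unavoidable transients caused by unknown constant dynamics were studied in \cite{hazan,ho}. We know of no matching upper and lower bounds on the transient under a time-varying sensitivity.

This study provides such bounds. Let $\kappa$ be the ratio of the largest to the smallest sensitivity and $r$ the relative degree. For a plant with a real unstable pole, and for sufficiently small uncertainty and dwell time, the optimal peak gain grows as follows.
\begin{center}\footnotesize
\begin{tabular}{p{0.58\columnwidth}l}\hline
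Setting & Order of the gain\\\hline
One known loop, linear control & $\kappa^r$\\
One noise-free loop, triangular uncertainty & $(\ln\kappa)^r$\\
The same with a dwell time, or with non-triangular uncertainty and $r\ge3$ & $\exp\Theta(\sqrt{\ln\kappa})$\\
Decentralized network, non-triangular uncertainty and noise, $r\ge3$ & $\exp\Theta(\ln\kappa)$\\\hline
\end{tabular}
\end{center}
In the last row, the exponent of $\kappa$ tends to zero with the size of the uncertainty and noise.

Three difficulties have to be overcome. (i) \emph{Linear Controllers with Memory}: Frequency-domain bounds do not apply to time-varying controllers. We instead superpose admissible trajectories into one that diverges while its measurement is zero. (ii) \emph{Arbitrary Controllers and Triggering Rules}: We feed the controller one fixed measurement and bound the speed at which it can exclude small initial states. Non-triangular terms conceal its probing for a short time. Together with noise they conceal it for any length of time, at an exponential cost in probability. (iii) \emph{Attaining the Bounds}: We combine a fast geometric search for the amplitude of the state with a slow estimator that uses signs only. The design builds on zooming \cite{brockett}, one-bit magnitude tests \cite{kostina}, adaptive thresholds \cite{casini} and geometrically growing probes \cite{hazan}.

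\section{Problem Formulation and Preliminaries}
Consider $N$ interconnected subsystems
\begin{align}
dx_i&=\big(A_ix_i+B_iu_i+\psi_i(x_i,t)+f_i(x,t)\big)dt+\phi_i(x,t)dw,\nonumber\\
y_i&=\theta_i(t)H_ix_i,\qquad i=1,\dots,N,\label{sys}
\end{align}
where $x_i\in\mathbb R^{n_i}$, $u_i,y_i\in\mathbb R$, the vectors $x$ and $u$ collect all states and inputs, and $w$ is a standard Wiener process. The unknown functions $\psi_i,f_i,\phi_i$ are measurable in $t$ and locally Lipschitz in the state. We write $n=\max_in_i$, and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{a1}
Each $(A_i,B_i,H_i)$ is controllable and observable. Its relative degree is denoted by $r_i$.
\end{assumption}

\begin{assumption}\label{a2}
There are constants $\ell,\hbar,\sigma\ge0$ such that $|f_i|\le\hbar|x|$, $|\phi_i|\le\sigma|x|$, $|\psi_i|\le\ell|x_i|$, and
\begin{equation}
|H_iA_i^{k-1}\psi_i|\le\ell\sum_{j=1}^k|H_iA_i^{j-1}x_i|,\quad k=1,\dots,r_i.\label{tri}
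\end{equation}
\end{assumption}

\begin{assumption}\label{a3}
Each $\theta_i$ is an arbitrary progressively measurable process with values in $[1/\kappa,1]$, where $\kappa\ge3$.
\end{assumption}

The last assumption is used only for lower bounds.

\begin{assumption}\label{a4}
$A_1+\ell I$ has a real eigenvalue $\alpha>0$.
\end{assumption}

A \emph{controller} consists of causal maps $y_i\mapsto u_i$ between locally bounded measurable signals, such that the closed loop has a unique solution, also up to any stopping time. It has \emph{dwell time} $\tau>0$ if each $u_i$ is right-continuous and piecewise constant, with updates at least $\tau$ apart. The updates may be triggered by any rule based on continuous observation of $y_i$. The value $\tau=0$ means no restriction. A controller is \emph{linear} if its maps are linear and the loop remains well posed when a locally bounded signal is added to the measurement.

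The \emph{peak gain} of a controller is the least $\Gamma\in[1,\infty]$ with
\begin{equation}
\Big(\mathbb E\sup_{t\ge0}\big(|x(t)|+|u(t)|\big)^2\Big)^{1/2}\le\Gamma|x(0)|\label{gain}
\end{equation}
for all initial states and all uncertainties allowed by Assumptions~\ref{a2} and~\ref{a3}. Our objective is to determine the growth in $\kappa$ of: i) the infimum $\Gamma_{\rm lin}(\kappa)$ over linear controllers; and ii) the infimum $\Gamma_\tau(\kappa)$ over all controllers with dwell time $\tau$. The lower bounds use only (\ref{gain}). The controllers we construct also give exponential convergence.

Throughout, $c$ and $C$ are positive constants, independent of $\kappa$, that may change from line to line. The index $i$ is dropped when one subsystem is considered, and $r=r_1$.

In the proofs of lower bounds, only the first subsystem has a nonzero initial state, and its uncertain terms depend on $x_1$ alone. We fix $\psi_1=\ell x_1$, write $A$ for $A_1+\ell I$, and choose $v$ with
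\begin{equation}
Av=\alpha v,\qquad Hv=1.\label{eig}
\end{equation}
This is possible by observability. The shift by $\ell I$ does not change $r$.

\begin{remark}
Condition (\ref{tri}) says that $\psi_i$ is lower triangular in the output and its nominal derivatives. No structure is imposed on $f_i$ or $\phi_i$, and the zero dynamics may be unstable. The range $[1-\bar\theta,1+\bar\theta]$ used in \cite{sun,chen} corresponds, after rescaling $y_i$, to $\kappa=(1+\bar\theta)/(1-\bar\theta)$.
\end{remark}

\begin{remark}
The theorems of \cite{sun} are stated without a smallness condition on $\hbar$, but one is needed. In an integrator chain of length at least two, the term $f_{i,1}=x_{i,1}-x_{i,2}$ gives $\dot x_{i,1}=x_{i,1}$ for every input. No result of \cite{sun} is used below.
\end{remark}

\section{Sign-based State Estimator Design}
The sign of $y$ does not depend on the sensitivity. We use this to construct a local procedure, called a \emph{round at scale} $\rho\ge0$. Its parameters are a step $\Delta>0$, an integer $k\ge2$, and $\tau_0>0$ with $k\tau_0\le\Delta/2$. It lasts $T_1=(3n+1)\Delta$.

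Measure time from the start of the round, and let $x^-$ and $x^+$ be the initial and final local states. Then
\begin{equation}
x(t)=e^{At}x^-+\bar x(t)+\zeta(t),\label{dec}
\end{equation}
where $\dot{\bar x}=A\bar x+Bu$, $\bar x(0)=0$, is known to the controller, and
\[
\zeta(t)=\int_0^te^{A(t-s)}\big((\psi+f)ds+\phi\,dw\big),\quad d=\sup_{t\le T_1}|\zeta(t)|.
\]
The round has three phases. The input is zero except where specified.

1) \emph{Listening.} Record $Y=\max_{1\le j\le n}|y(j\Delta)|$.

2) \emph{Bisection.} Put $s_j=(n+j)\Delta$, $j=1,\dots,n$, and $a=4\max_j|He^{As_j}|$. At time $s_j$, start from the interval $[-a\rho,a\rho]$ and make $k$ steps of duration $\tau_0$. In each step, apply the constant input that makes $-H\bar x$ equal to the midpoint of the interval at the end of the step, and then read $y$. If $y\ge0$, move the lower endpoint to the midpoint. Otherwise move the upper one. Let $m_j$ be the final midpoint.

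3) \emph{Reset.} Let $\hat x$ be the least-squares solution of $He^{As_j}\hat x=m_j$, $j=1,\dots,n$. During the last $n$ intervals of length $\Delta$, apply the least-norm piecewise constant input that gives $\bar x(T_1)=-e^{AT_1}\hat x$.

The round \emph{passes} if $\rho>0$ and both endpoints have moved in every bisection. Otherwise it \emph{fails}.

\begin{lemma}\label{l1}
Under Assumptions~\ref{a1} and~\ref{a3}, there are $\Delta,k,\tau_0$ and constants $\varepsilon_0>0$, $C_0\ge1$, common to all subsystems and independent of $\kappa$, such that $(e^{AT_1},H)$ is observable and the following hold on every sample path:
\begin{itemize}
\item[a)] $|u(t)|\le C_0\rho$ and $|x(t)|\le C_0(|x^-|+\rho+d)$.
\item[b)] $Y\le C_0(|x^-|+d)$ and $|x^-|\le C_0(\kappa Y+d)$.
\item[c)] If $\rho>0$, $|x^-|\le\rho$ and $d\le\varepsilon_0\rho$, the round passes.
\item[d)] If the round passes, then $|x^-|\le C_0(\rho+d)$ and $|x^+|\le\rho/4+C_0d$.
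\end{itemize}
\end{lemma}

\emph{Proof}. See Appendix A.

Successive samples in a round are at least $\tau_0$ apart, and so are successive input updates.

\section{Linear Output-feedback Control}
We begin with linear controllers, which include the continuous designs of \cite{sun,chen}. They are the benchmark for the next section.

\begin{theorem}\label{t1}
Consider system (\ref{sys}) under Assumptions~\ref{a1}--\ref{a3}.
\begin{itemize}
\item[i)] If Assumption~\ref{a4} holds, then $\Gamma_{\rm lin}(\kappa)\ge c\kappa^r$.
\item[ii)] If $N=1$ and $\ell=\hbar=\sigma=0$, a linear periodic controller gives exponential convergence with peak gain at most $C\kappa^r$.
\end{itemize}
\end{theorem}

\emph{Proof}. The proof has two parts.

Part I. Lower bound. Take $f=\phi=0$. Since $\Gamma\ge1$, we may assume that $\kappa$ is large. Put
\[
\delta=\frac{64n^2}{\alpha\kappa},\quad t_k=k\delta,\quad M_k=\Big(1+\frac{32n^2}{\kappa}\Big)^k\le e^{\alpha t_k/2},
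\]
so that $\delta\le1$ and $e^{\alpha\delta}\le2$. Over a time $\delta$, an input bounded by $\Gamma|v|$ moves the output away from its free response by at most $C\Gamma\delta^r$. It suffices to reach a contradiction from
\begin{equation}
C\Gamma\delta^r<1/(2n).\label{small}
\end{equation}

Close the loop with $y=(Hx+\eta)/\kappa$. The solution depends linearly and causally on $(x(0),\eta)$. Call this pair \emph{admissible} if $|x(0)|\le|v|$ and $\eta(t)$ always lies between $0$ and $(\kappa-1)Hx(t)$. Such a pair arises from an allowed sensitivity, so $|x|+|u|\le\Gamma|v|$. Let $\mathcal A_k$ be the set of admissible pairs with $\eta=0$ on $[t_k,\infty)$.

The pair $G_k=(v,-e^{\alpha t}1_{[0,t_k)})$ gives $y=u=0$ on $[0,t_k)$, and hence $x(t_k)=e^{\alpha t_k}v$. We claim that $G_k$ is a finite sum
\begin{equation}
G_k=\sum_j\lambda_jg_j,\qquad g_j\in\mathcal A_k,\qquad\sum_j|\lambda_j|\le M_k.\label{comb}
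\end{equation}
This implies $e^{\alpha t_k}\le\Gamma e^{\alpha t_k/2}$ for all $k$, which is the contradiction.

For $k=0$ the claim is trivial. Suppose it holds for $k$, and let $\xi_j$ be the state of $g_j$ at $t_k$. Among the $\xi_j$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, every $\xi_j$ has coordinates of modulus at most one in this basis. Since $\sum_j\lambda_j\xi_j=e^{\alpha t_k}v$, for each $t\in[t_k,t_{k+1})$ there are a basis vector $\xi_j$ and a sign $\varsigma$ with
\begin{equation}
\varsigma He^{A(t-t_k)}\xi_j\ge\mu:=\frac{e^{\alpha t_k}}{nM_k}\ge\frac1n.\label{res}
\end{equation}
Partition the interval into at most $2n$ measurable sets $J$ according to $(j,\varsigma)$. For each $J$, define
\[
g_J=g_j+(0,\varsigma\beta e^{\alpha t}1_J),\qquad\beta=\frac{\kappa-1}{4nM_k}.
\]

The added signal has modulus at most $(\kappa-1)\mu/2$. By (\ref{res}), the admissibility condition holds as long as the output stays within $\mu/2$ of $He^{A(t-t_k)}\xi_j$. Suppose this distance first reaches $\mu/2$ at some time in $[t_k,t_{k+1}]$. Truncating $\eta$ there gives an admissible pair, so $|u|\le\Gamma|v|$ up to that time. By (\ref{small}) the distance is then less than $\mu/2$, a contradiction. Thus $g_J\in\mathcal A_{k+1}$.

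Finally, $G_{k+1}=G_k-\sum_J\varsigma\beta^{-1}(g_J-g_j)$. The new coefficients have total modulus at most $4n/\beta\le32n^2M_k/\kappa$. This proves (\ref{comb}).

Part II. Controller design. By observability there are $P\succ0$ and $\gamma>0$ with
\[
A^TP+PA\preceq\gamma H^TH-2P,\qquad HP^{-1}H^T=1.
\]
Choose $K$ with $A+BK$ Hurwitz. Let $t_k=k\delta$, where now $\delta=c/\kappa$ and $c\le1/\gamma$ is small.

In controller canonical coordinates the state is $(\varphi,\dots,\varphi^{(n-1)})$ and the output is $\sum_{j\le n-r}b_j\varphi^{(j)}$, with $b_{n-r}\ne0$. Fix a smooth $\varphi_0$ supported in $(-1,1)$ and equal to $s^{n-r}/(n-r)!$ near zero. Then
\[
\varphi(t)=a_k\delta^{n-r}\varphi_0\big((t-t_k)/\delta\big)/b_{n-r}
\]
defines a pulse supported in $(t_{k-1},t_{k+1})$. Its output at $t_k$ is $a_k$, and its state and input are bounded by $C\delta^{-r}|a_k|$. Let $(\pi,u_\pi)$ be the state and input of the sum of these pulses. The controller is
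\begin{align*}
&u=K\chi+u_\pi,\qquad\dot\chi=(A+BK)\chi,\quad\chi(0)=0,\\
&\chi(t_k)=\chi(t_k^-)+P^{-1}H^Ty(t_k),\qquad a_k=-H\chi(t_k^-),
\end{align*}
for $k\ge1$. It is causal because $a_k$ is known at $t_{k-1}$.

Put $\tilde x=x-\chi-\pi$, $V=\tilde x^TP\tilde x$ and $e_k=H\tilde x(t_k^-)$. The choice of $a_k$ gives $y(t_k)=\theta e_k$, and so
\[
V(t_k)=V(t_k^-)-(2\theta-\theta^2)e_k^2\le V(t_k^-)-e_k^2/\kappa.
\]
On $[t_{k-1},t_k)$ we have $\dot{\tilde x}=A\tilde x$ and $\tilde x(t)=(I+O(\delta))\tilde x(t_k^-)$. For small $\delta$, therefore,
\[
V(t_k^-)\le V(t_{k-1})+\gamma\delta e_k^2-\delta V(t_k^-).
\]
Hence $(1+\delta)V(t_k)\le V(t_{k-1})$, and $\tilde x$ decays exponentially with constants independent of $\kappa$. So does $\xi=x-\pi$, since $\dot\xi=(A+BK)\xi-BK\tilde x$, and so does $\chi=\xi-\tilde x$. The bound on the pulses gives the gain $C\delta^{-r}=C\kappa^r$. $\hfill\blacksquare$

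\section{Nonlinear Output-feedback Control with a Dwell Time}
In this section we construct a controller for $N=1$ and $\sigma=0$, and show that no controller does essentially better.

\subsection{Design of a Probing Mechanism}
Fix a window length $T_0\le1$, a step $h\le T_0/4$ and a ratio $g\ge e$. Put $M=\lfloor T_0/h\rfloor$ and $b=HA^{r-1}B$. A \emph{search from} $\rho>0$ reads the sign $\varsigma$ of $y(0)$, with $\varsigma=1$ if $y(0)=0$, and applies
\begin{equation}
u(t)=-\varsigma\,{\rm sgn}(b)\,g^j\rho,\qquad t\in[jh,(j+1)h).\label{probe}
\end{equation}
It stops after the first step $j$ with $\varsigma y((j+1)h)\le0$, or after $M$ steps. The input is then zero until $T_0$. The search returns the last amplitude $U=g^j\rho$ that it used.

\begin{lemma}\label{l2}
Let $N=1$ and $\sigma=0$, and let Assumptions~\ref{a1}--\ref{a3} hold. There are $\varepsilon_1,C_1>0$, depending only on $(A,B,H)$, such that if $\ell,h\le\varepsilon_1$ and $\hbar\le\varepsilon_1\min\{1,h^{r-2}\}$, then
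\begin{align}
|x(t)|&\le C_1(|x(0)|+hU),\qquad 0\le t\le T_0,\label{s1}\\
U&\le\max\{\rho,\;C_1gh^{-r}|x(0)|\}.\label{s2}
\end{align}
\end{lemma}

\emph{Proof}. See Appendix B.

\subsection{Discussion of the Trade-off}
The first measurements locate $|x(0)|$ only within a factor of order $\kappa$. The controller must start with inputs suited to the smallest possibility, and it learns that the state is larger when they fail to reverse the sign of the output. Crossing the whole range takes a time of order $h\ln\kappa/\ln g$, during which the state grows exponentially. The last probe overshoots by a factor of up to $gh^{-r}$. The resulting gain is about
\begin{equation}
g\,h^{-r}\exp(Ch\ln\kappa/\ln g).\label{trade}
\end{equation}
If $h$ is free, one takes $h$ of order $1/\ln\kappa$. A dwell time prevents this. So does non-triangular uncertainty: a probe moves the output by about $h^rU$, but it creates a state of size $hU$, through which $f$ can move the output by about $\hbar h^2U$. We therefore define
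\begin{equation}
\tau_*=\begin{cases}\tau+\hbar^{1/(r-2)},&r\ge3,\\ \tau,&r\le2.\end{cases}\label{taustar}
\end{equation}

\subsection{Control Scheme and Its Optimality}
The scheme has three stages. The constant $C_2$ is specified in the proof.

1) Run a round at scale $0$ and set $\rho=Y$. If $Y=0$, keep $u=0$.

2) Run a \emph{block}, consisting of a search from $\rho$ and a round at the returned scale $U$. If the round fails, set $\rho=2C_2U$ and repeat.

3) After the first pass, run rounds at scales $U/2,U/4,\dots$, without further searches.

\begin{theorem}\label{t2}
Consider system (\ref{sys}) under Assumptions~\ref{a1}--\ref{a3}, with $\tau,\hbar\in[0,1]$. The following hold with constants independent of $\kappa$, $\tau$ and $\hbar$.
\begin{itemize}
\item[i)] There is $\delta_0>0$, depending only on $(A_1,B_1,H_1)$, such that if $N=1$, $\sigma=0$ and $\ell,\hbar,\tau\le\delta_0$, then the scheme can be tuned to have dwell time $\tau$, exponential convergence, and peak gain at most
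\[
C(\ln\kappa)^r\exp\big(C\sqrt{\tau_*\ln\kappa}\big).
\]
\item[ii)] If Assumption~\ref{a4} holds, then
\[
\Gamma_\tau(\kappa)\ge c(\ln\kappa)^r\exp\big(c\sqrt{\tau_*\ln\kappa}\big).
\]
\end{itemize}
\end{theorem}

\emph{Proof}. We first analyze the scheme and then prove the lower bound.

Part I. Stability analysis and tuning. In a round, $d\le C(\ell+\hbar)\sup|x(t)|$. For small $\ell+\hbar$, Lemma~\ref{l1}a) gives $d\le C(\ell+\hbar)(|x^-|+\rho)$. The other parts of the lemma then yield
\begin{align}
&c|x^-|/\kappa\le Y\le C|x^-|,\label{r1}\\
&|x^-|\le\rho\ \Rightarrow\ \text{pass}\ \Rightarrow\ |x^+|\le\rho/2\qquad(\rho>0).\label{r2}
\end{align}
By (\ref{r1}), $Y=0$ only if $x(0)=0$. By (\ref{r2}), all rounds of Stage 3 pass, and $|x|+|u|\le CU2^{-j}$ in the $j$th of them. It remains to bound Stage 2.

Let $x_m$ and $\rho_m$ be the state and scale at the start of block $m\ge0$, and $U_m$ the returned amplitude. Put $D_m=|x_m|/\rho_m$, so that $D_0\le C\kappa$. Assume the conditions of Lemma~\ref{l2} and $C_1h\le1/2$. If block $m$ fails, (\ref{s1}) and (\ref{r2}) give $U_m\le2C_1|x_m|$. With Lemma~\ref{l1}a), there is thus $C_2\ge1$, independent of $T_0,h,g$, such that
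\[
U_m\le C_2|x_m|,\qquad|x_{m+1}|\le C_2|x_m|.
\]
Every failing block therefore satisfies
\begin{equation}
D_m\ge1/C_2,\qquad D_{m+1}\le|x_m|/(2U_m)\le D_m/2.\label{D}
\end{equation}
If its search makes all $M$ steps, then also $D_{m+1}\le g^{1-M}D_m$.

Consider $n$ consecutive failing blocks starting at $m$. Suppose that all their searches stop early and all return amplitudes at most $\varepsilon_2|x_m|$. Then the output vanishes somewhere in each of the $n$ search windows. Also, the state stays within $C(\varepsilon_2+\ell+\hbar)|x_m|$ of the free response from $x_m$. Hence
\[
|He^{AjT_1}x_m|\le C(\varepsilon_2+\ell+\hbar+T_0)|x_m|,\quad0\le j<n.
\]
Since $x_m\ne0$ and $(e^{AT_1},H)$ is observable, this is impossible once $T_0,\varepsilon_2,\delta_0$ are fixed small enough.

So, among any $n$ consecutive failing blocks, either one search makes all $M$ steps, or some $U_j$ exceeds $\varepsilon_2|x_m|$. In the second case $D_{j+1}\le C_2^n/\varepsilon_2$, and by (\ref{D}) only a bounded number of failures remain. Since $M-1\ge T_0/(2h)$, the total number of failures satisfies
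\[
m_*\le C+Ch\ln\kappa/\ln g.
\]
All $|x_m|$ and $\rho_m$ with $m\le m_*$ are at most $CC_2^{m_*}|x(0)|$. Applying (\ref{s2}) to the last block bounds the peak gain by a constant times (\ref{trade}).

Let $h_0=\min\{\varepsilon_1,T_0/4,1/(2C_1)\}$, and choose
\[
h=\max\Big\{\tau,\ \Big(\frac{\hbar}{\varepsilon_1}\Big)^{\frac1{r-2}},\ \frac{h_0}{\ln\kappa}\Big\},\qquad\ln g=1+\sqrt{h\ln\kappa}.
\]
The middle entry is omitted if $r\le2$. For small $\delta_0$, we have $h\le h_0$ and $\tau\le\tau_0$, and Lemma~\ref{l2} applies. Updates are at least $\min\{h,\tau_0\}\ge\tau$ apart. Substitution in (\ref{trade}) proves i).

Part II. Lower bound. Take $\phi=0$, and let a controller with dwell time $\tau$ have peak gain $\Gamma$. We may assume $\Gamma\le\sqrt\kappa$, since otherwise ii) holds for small $c$.

\emph{Step 1: One measurement for many initial states.} Let $u^*$ be the response of the controller to $y^*(t)=e^{\alpha t}$. Define
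\[
\dot{\bar x}=A\bar x+Bu^*,\quad\bar x(0)=0,\qquad p(t)=e^{-\alpha t}H\bar x(t).
\]
Apply $u^*$ in open loop from $x(0)=sv$, with an allowed $f$ parallel to $v$, and put $Z=e^{-\alpha t}Hx$. If $f=0$, then $Z=s+p$. Since $x-\bar x$ is parallel to $v$, (\ref{eig}) gives
\begin{align}
p^{(j)}&=e^{-\alpha t}H(A-\alpha I)^jx,\qquad1\le j<r,\label{pj}\\
p^{(r)}&=e^{-\alpha t}\big(H(A-\alpha I)^rx+bu^*\big).\label{pr}
\end{align}

Let $\bar s=\sqrt\kappa/(2|H||v|)$ and $\omega(t)=\Gamma e^{-\alpha t}$. Say that $s\le\bar s$ \emph{survives until} $T$ if $Z\ge1$ on $[0,T]$ for some such $f$. While also $Z\le\kappa$, the sensitivity $\theta=1/Z$ is allowed and produces $y^*$, so this trajectory is a closed-loop trajectory. Then (\ref{gain}) gives $Z\le|H|\Gamma|v|s\le\kappa/2$, and $Z$ cannot reach $\kappa$. Thus survival implies
\begin{equation}
|x|+|u^*|\le\Gamma|v|s,\quad|p^{(r)}(t)|\le C\omega(t)s\quad\text{on }[0,T].\label{surv}
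\end{equation}

In particular, take $f=0$ and $s=3\max\{1,\sup_{[0,T]}|p|\}$, so that $Z\ge2s/3$. With $c_0=2/(3|H||v|)$, we obtain
\begin{equation}
\omega(T)<c_0\ \Rightarrow\ 3\max\Big\{1,\sup_{[0,T]}|p|\Big\}>\bar s.\label{dead}
\end{equation}
The forced response must therefore reach the order $\sqrt\kappa$ before a deadline.

\emph{Step 2: Growth of the forced response.} Let $h$ be $0$, or $\tau$, or, if $r\ge3$, $(\varepsilon_3\hbar)^{1/(r-2)}$. Here $\varepsilon_3\le c_0$ is a small constant. Define
\[
t_0=0,\quad t_{k+1}=t_k+h_k,\quad h_k=\max\big\{h,(\varepsilon_3/\omega(t_k))^{1/r}\big\}.
\]
Let $k_*$ be the first index with $\omega(t_{k_*})<c_0$. For $k<k_*$ we have $h_k\le1$ and $h_{k+1}\le Ch_k$. Put
\[
Q_k=\max\Big\{1,\ \sup_{[0,t_k]}|p|,\ \sum_{j=0}^{r-1}h_k^j|p^{(j)}(t_k)|\Big\},
\]
so that $Q_0=1$. We claim that, for $k<k_*$,
\begin{equation}
Q_{k+1}\le C\big(1+\omega(t_k)h^r\big)^2Q_k\label{Q}
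\end{equation}
whenever the right side is at most $\bar s/3$. Take $s=3Q_k$, which survives until $t_k$ with $f=0$. If it survives until $t_{k+1}$, then (\ref{Q}) follows from (\ref{surv}) and Taylor's formula. There are three cases.

\emph{Case 1: $h_k>h$.} Then $\omega(t_k)h_k^r=\varepsilon_3$. Keep $f=0$. The value $s$ survives as long as $|p|\le2Q_k$. During that time, (\ref{surv}) gives $|p|\le Q_k+C\varepsilon_3Q_k<2Q_k$. Hence it survives until $t_{k+1}$.

\emph{Case 2: $h_k=h=(\varepsilon_3\hbar)^{1/(r-2)}$.} From $t_k$ on, use $f=\hbar|x|v/|v|$. Then
\[
Z(t)=s+p(t)+\frac{\hbar}{|v|}\int_{t_k}^te^{-\alpha t'}|x(t')|\,dt'.
\]
Taylor's formula of order $r-2$ and (\ref{pj}) give
\[
|p(t)|\le Q_k+Ch^{r-2}\int_{t_k}^te^{-\alpha t'}|x(t')|\,dt'.
\]
For small $\varepsilon_3$ we have $Ch^{r-2}\le\hbar/|v|$. Thus $Z\ge2Q_k$ until $t_{k+1}$, whatever the input is.

\emph{Case 3: $h_k=h=\tau$.} The step splits into at most two intervals on which $u^*$ is constant. By (\ref{surv}), $|x(t_k)|+|u^*(t_k)|\le C\Gamma Q_k$. The open-loop solution with $f=0$ obeys the same bound, with a larger $C$, on the first interval. By (\ref{pr}), $|p^{(r)}|\le C\omega(t_k)Q_k$ there. Hence the expression defining $Q_k$, evaluated at the end of that interval, is at most $C(1+\omega(t_k)h^r)Q_k$. Repeating the argument on the second interval proves (\ref{Q}).

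\emph{Step 3: Summation.} If the product of the factors in (\ref{Q}) over $k<k_*$ were at most $\bar s/3$, we would have $3Q_{k_*}\le\bar s$, contrary to (\ref{dead}). Therefore
\[
\ln\kappa\le C+C\sum_{k<k_*}\big(1+\ln(1+\omega(t_k)h^r)\big).
\]

Each step in Case 1 contributes a bounded amount. If the first of them starts at $t'$, their number is at most
\[
C\int_{t'}^\infty\omega^{1/r}dt\le C\omega(t')^{1/r}\le C\min\{\Gamma^{1/r},1/h\}.
\]
The remaining steps have length $h$ and satisfy $\omega(t_k)h^r\ge\varepsilon_3$. With $\Lambda=1+\max\{0,\ln(\Gamma h^r)\}$, there are at most $C\Lambda/h$ of them, and each contributes at most $C\Lambda$.

The choice $h=0$ now gives $\Gamma\ge c(\ln\kappa)^r$. This proves ii) when $\tau_*\ln\kappa$ is below any fixed constant. Otherwise take the largest permitted $h$, so that $h\ge c\tau_*$. We obtain $h\ln\kappa\le C\Lambda^2$, and thus
\[
\Gamma\ge h^{-r}e^{c\sqrt{h\ln\kappa}}=(\ln\kappa)^r\,\frac{e^{c\sqrt{h\ln\kappa}}}{(h\ln\kappa)^r}.
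\]
Reducing $c$ absorbs the denominator and proves ii). $\hfill\blacksquare$

\begin{remark}
For one known loop with a real unstable pole, Theorems~\ref{t1} and~\ref{t2} give the orders $\kappa^r$ and $(\ln\kappa)^r$. The advantage of nonlinear feedback is therefore present in every such plant. Also, the lower bound in Theorem~\ref{t2} permits continuous monitoring and any triggering rule, while the scheme reads the sensor only at scheduled instants at least $\tau$ apart. In the setting of Theorem~\ref{t2}i), a more elaborate trigger can improve only the constants.
\end{remark}

\section{Decentralized Control of Stochastic Non-triangular Interconnected Systems}
We now return to the full system (\ref{sys}). All subsystems run rounds simultaneously, each at its own scale. They start from $\rho_i=0$ and update
\begin{equation}
\rho_i^+=\begin{cases}\rho_i/2,&\text{after a pass},\\ g(\rho_i+Y_i),&\text{after a failure},\end{cases}\label{zoom}
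\end{equation}
where $g>1$. They share a clock but exchange no data.

\begin{theorem}\label{t3}
Consider system (\ref{sys}) under Assumptions~\ref{a1}--\ref{a3}.
\begin{itemize}
\item[i)] For every $\varepsilon\in(0,1]$ there are $g,\delta_\varepsilon,\mu,C>0$, independent of $\kappa$, such that if $\ell+\hbar+\sigma\le\delta_\varepsilon$, then the controller (\ref{zoom}), which has dwell time $\tau_0$, gives
\[
\Big(\mathbb E\sup_{s\ge t}\big(|x(s)|+|u(s)|\big)^2\Big)^{1/2}\le C\kappa^\varepsilon e^{-\mu t}|x(0)|.
\]
\item[ii)] If Assumption~\ref{a4} holds, $r\ge3$ and $\hbar,\sigma>0$, there are $c,\gamma>0$, independent of $\kappa$, such that every controller has peak gain at least $c\kappa^\gamma$. This remains true if the diffusion is restricted to linear functions of the output $H_1x_1$.
\end{itemize}
\end{theorem}

\emph{Proof}. Part I. Stability analysis. If $x(0)=0$, all signals remain zero, so assume otherwise. At the start of round $m\ge0$, put $a=2^{-m}|x(0)|$ and
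\[
\lambda_i=|x_i|\,1_{\{|x_i|>\rho_i\}},\qquad s_i=\rho_i+g\lambda_i.
\]
Let $D=\sum_id_i$ be the total disturbance of the round. A superscript $+$ denotes the value at the start of the next round.

After a pass, Lemma~\ref{l1}d) shows that $|x_i^+|>\rho_i/2$ implies $|x_i^+|\le2C_0d_i$. Hence $s_i^+\le s_i/2+2C_0gd_i$.

After a failure, Lemma~\ref{l1}c) gives $\rho_i\le\lambda_i+d_i/\varepsilon_0$. Since $|x_i|\le\lambda_i+\rho_i$, parts a) and b) give
\[
s_i^+\le C_3g(\lambda_i+d_i),
\]
with $C_3\ge1$ independent of $g$. Call the failure \emph{large} if $\kappa Y_i\ge a$. If it is not large, part b) gives $\lambda_i\le C_0(a+d_i)$.

Define
\[
S=\sum_is_i+10NC_0C_3ga,\quad\Pi=\prod_i\max\{\rho_i,a/\kappa\}^{1/N},
\]
so that $\Pi\le S$. Each $\max\{\rho_i,a/\kappa\}$ loses at most a factor $2$ in a round, and gains at least a factor $g$ after a large failure. If no large failure occurs, then
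\[
S^+\le0.6S+CgD,\qquad\Pi^+\ge\Pi/2.
\]
Otherwise,
\[
S^+\le(1+C_3)S+CgD,\qquad\Pi^+\ge g^{1/N}\Pi/2.
\]

Choose $g=(2+2C_3)^{2N/\varepsilon}$ and the Lyapunov function $V=S^{1+\varepsilon}\Pi^{-\varepsilon}\ge S$. In both cases,
\begin{equation}
V^+\le2^\varepsilon(0.6+CgD/S)^{1+\varepsilon}V.\label{V}
\end{equation}

Let $\|\cdot\|_q$ be the $L^q$ norm conditional on the past at the start of the round. By Lemma~\ref{l1}a), $|u|\le CS$ and $|x|\le C(S+D)$ during the round. Linear growth of the coefficients makes $\|D\|_4$ finite. The Burkholder--Davis--Gundy inequality \cite{karatzas} gives
\[
\|D\|_4\le C(\ell+\hbar+\sigma)(S+\|D\|_4).
\]
For small $\delta_\varepsilon$, the term $CgD/S$ in (\ref{V}) therefore has $L^4$ norm at most $0.05$. Thus
\[
\|V^+\|_2\le2^\varepsilon0.65^{1+\varepsilon}V\le0.9V.
\]

Initially $\Pi=|x(0)|/\kappa$, so $V\le C\kappa^\varepsilon|x(0)|$. The supremum of $|x|+|u|$ over round $m$ thus has root mean square at most $C\,0.9^m\kappa^\varepsilon|x(0)|$. Summing over the rounds proves i).

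Part II. Lower bound. Constants may now depend on $\hbar$ and $\sigma$. Assume that $\kappa$ is large and $\Gamma\le\sqrt\kappa$. Use $u^*,\bar x,p$ from the proof of Theorem~\ref{t2}, and define $T$ by $\Gamma e^{-\alpha T}=c_0/2$. By (\ref{dead}), $\sup_{[0,T]}|p|\ge c\sqrt\kappa$, so
\begin{equation}
\sup_{[0,T]}|u^*|\ge c\sqrt\kappa\,e^{-CT}.\label{ubig}
\end{equation}

Apply $u^*$ in open loop from $x(0)=3v$, with one scalar component of $w$ and
\[
f=\hbar'|x|v,\quad\phi=\sigma'(Hx)v,\quad\hbar'=\frac{\hbar}{|v|},\quad\sigma'=\frac{\sigma}{|H||v|}.
\]
Again $x-\bar x$ is parallel to $v$. Put $z=Hx$ and $q=H(A-\alpha I)x=H(A-\alpha I)\bar x$. Since $r\ge3$,
\[
q(0)=0,\qquad|\dot q|=|HA(A-\alpha I)x|\le C|x|,
\]
and $dz=(\alpha z+q+\hbar'|x|)dt+\sigma'z\,dw$. With $\Phi(t)=\exp((\alpha-\sigma'^2/2)t+\sigma'w(t))$, this gives
\begin{equation}
z(t)=\Phi(t)\Big(3+\int_0^t\Phi^{-1}(q+\hbar'|x|)\,ds\Big).\label{z}
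\end{equation}

For $L\ge\alpha$, let $\Omega$ be the event that $|\ln\Phi(t)-Lt|\le1$ on $[0,T]$. On $\Omega$, for $t\le T$,
\[
\int_0^t\Phi^{-1}|q|\le e\int_0^te^{-Ls}|q|\le\frac eL\int_0^te^{-Ls}|\dot q|\le\frac CL\int_0^t\Phi^{-1}|x|.
\]
Fix $L$ with $C/L\le\hbar'$. Then the integral in (\ref{z}) is nonnegative, and $Z=e^{-\alpha t}z\ge3/e>1$ on $[0,T]$. The event $\Omega$ requires a Brownian motion with fixed drift to stay in a fixed interval. The Markov property on unit time intervals gives $\mathbb P(\Omega)\ge ce^{-CT}$.

Let $\theta=1/Z$ until $Z$ first leaves $(1,\kappa)$, and keep it constant afterwards. Up to that time the measurement is $y^*$, so the trajectory is the closed-loop one. On $\Omega$, either $Z$ reaches $\kappa$ by time $T$, and then $|x|\ge\kappa/|H|$, or the closed-loop input equals $u^*$ on $[0,T]$. By (\ref{gain}) and (\ref{ubig}),
\[
9|v|^2\Gamma^2\ge c\kappa e^{-CT}\ge c\kappa\Gamma^{-C}.
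\]
This proves ii). $\hfill\blacksquare$

\begin{remark}
Theorem~\ref{t3}i) implies that the plant state is globally asymptotically stable in probability, which is the objective of \cite{sun}. The controller needs no lower bound on the sensitivity. Its dwell time, its decay rate and the coupling it tolerates are the same for all $\kappa$.
\end{remark}

\section{Application to Integrator Chains}
Consider the subsystems of \cite{sun}, with a triangular drift added:
\[
dx_{i,k}=(x_{i,k+1}+\psi_{i,k}+f_{i,k})dt+\phi_{i,k}dw,\quad y_i=\theta_ix_{i,1},
\]
where $x_{i,n_i+1}=u_i$ and $|\psi_{i,k}|,|\phi_{i,k}|\le\bar\ell\sum_{j\le k}|x_{i,j}|$. Here $r_i=n_i$.

Replace $x_{i,k}$, $u_i$ and $t$ by $\lambda^{k-1}x_{i,k}$, $\lambda^{n_i}u_i$ and $t/\lambda$, with $\lambda\le1$. The chains are preserved, and Assumption~\ref{a2} holds with $\ell=O(\lambda\bar\ell)$ and $\sigma=O(\sqrt\lambda\,\bar\ell)$. The values of $\hbar$, $\tau$ and the peak gain change by factors independent of $\kappa$. Hence Theorems~\ref{t2}i) and~\ref{t3}i) apply for arbitrarily large $\bar\ell$, provided that $\hbar$ and $\tau$ are small.

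The lower bounds also apply within this class. A drift $\alpha x_1$ with small $\alpha>0$ is allowed whenever $\bar\ell>0$ or $\hbar>0$, and $v$ is then the first coordinate vector. The diffusion used in Theorem~\ref{t3}ii) is triangular.

For a single noise-free third-order chain with $\bar\ell>0$ and $\hbar=\tau=0$, every linear controller thus has gain at least $c\kappa^3$, while the optimum is of order $(\ln\kappa)^3$. A small non-triangular bound $\hbar$ costs as much as a dwell time of order $\hbar$. Adding triangular noise to it forces a power of $\kappa$.

\section{Conclusion}
This paper has determined the growth of the optimal peak gain with the sensitivity ratio, for plants with a real unstable pole and small uncertainty and dwell time. In a single noise-free loop, nonlinear feedback replaces the order $\kappa^r$ by $(\ln\kappa)^r$, and dwell time and non-triangular uncertainty enter through the one parameter $\tau_*$. For $r\ge3$, noise and non-triangular uncertainty together force a power law, whose exponent a decentralized controller can make small when the uncertainty and noise are weak.

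The constants in the exponents are not identified. For noise-free networks, and for noisy systems with $\hbar=0$ or $r\le2$, a gap remains between Theorem~\ref{t2}ii) and Theorem~\ref{t3}i). Plants whose unstable poles are all non-real, and sensors with additive errors, are also left open.

\appendices
\section{}
\emph{Proof of Lemma~\ref{l1}}. Fix $\Delta$ so small that the systems sampled with periods $\Delta$ and $T_1$ are controllable and observable. The step response at $\tau_0$ equals $HA^{r-1}B\tau_0^r/r!+O(\tau_0^{r+1})$, which is nonzero for small $\tau_0$. Hence the round is well defined. Every input value is a fixed linear function of midpoints in $[-a\rho,a\rho]$. With (\ref{dec}), this proves a).

During listening $\bar x=0$, and $|y|\le|Hx|\le\kappa|y|$. Observability gives b).

In the rest of the proof, $C$ is independent of $k$ and $\tau_0$. Put $o_j=He^{As_j}x^-$. At a reading of the $j$th bisection with midpoint $m$, (\ref{dec}) gives
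\[
|Hx-(o_j-m)|\le\nu:=C(k\tau_0|x^-|+d).
\]
A lower endpoint that has moved is therefore at most $o_j+\nu$, and an upper endpoint that has moved is at least $o_j-\nu$.

Under the hypotheses of c), $|o_j|\le a\rho/4$, and $\nu<a\rho/4$ if $k\tau_0$ and $\varepsilon_0$ are small. If the lower endpoint never moved, the upper one would end at or below $-a\rho/2<o_j-\nu$, which is impossible. The other endpoint is treated in the same way. This proves c).

If the round passes, then $|o_j-m_j|\le2^{-k}a\rho+\nu$ for all $j$. Observability gives $|\hat x|\le C\rho$ and
\[
|x^--\hat x|\le C(2^{-k}\rho+k\tau_0|x^-|+d).
\]
For small $k\tau_0$, it follows that $|x^-|\le C(\rho+d)$. Since $x^+=e^{AT_1}(x^--\hat x)+\zeta(T_1)$,
\[
|x^+|\le C(2^{-k}+k\tau_0)\rho+Cd.
\]
Choosing first $k$ large and then $\tau_0$ small proves d). $\hfill\blacksquare$

\section{}
\emph{Proof of Lemma~\ref{l2}}. Since $g\ge e$, we have $\int|u|\le2hU$. Gronwall's inequality gives (\ref{s1}).

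Put $X=|x(0)|$. For (\ref{s2}), it suffices to show that the search stops after any step whose amplitude $U'$ satisfies $h^rU'>C_1X$. Let $t^*$ be the end of that step, and put $W(t)=U'e^{(t-t^*)/h}$. On $[0,t^*]$,
\[
|u|\le eW,\qquad\int_0^tW\le hW(t),\qquad|x|\le C(X+hW).
\]

Let $z_j=HA^{j-1}x$ and $\nu_j=HA^{j-1}(\psi+f)$. Then
\begin{equation}
\dot z_j=z_{j+1}+\nu_j\ \ (j<r),\qquad\dot z_r=bu+HA^rx+\nu_r.\label{chain}
\end{equation}
Let $R$ be the maximum of $|z_j|/(X+h^{r+1-j}W)$ over $1\le j\le r$ and $t\le t^*$. The hypotheses give $\hbar h\le\varepsilon_1h^{r-j}$ for all these $j$. Together with (\ref{tri}), this yields
\[
|\nu_j|\le C\varepsilon_1(1+R)(X+h^{r-j}W).
\]
Integrating (\ref{chain}) successively for $j=r,\dots,1$ gives $R\le C+C\varepsilon_1R$. Hence $R\le C$ for small $\varepsilon_1$.

In the expression for $z_1$, the term $\nu_j$ is integrated $j$ times and $HA^rx$ is integrated $r$ times. Therefore
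\[
\Big|z_1(t^*)-b\int_0^{t^*}\frac{(t^*-t)^{r-1}}{(r-1)!}u(t)\,dt\Big|\le CX+C\varepsilon_1h^rU'.
\]
All probes in (\ref{probe}) have the same sign, so
\[
\varsigma z_1(t^*)\le-\big(|b|/r!-C\varepsilon_1\big)h^rU'+CX.
\]
This is negative when $\varepsilon_1$ is small and $C_1$ is large, and the search stops. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, 2007.
\bibitem{chen} C.-C. Chen, C. Qian, Z.-Y. Sun, and Y.-W. Liang, ``Global output feedback stabilization of a class of nonlinear systems with unknown measurement sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 7, 2018.
\bibitem{li} W. Li, X. Yao, and M. Krstic, ``Adaptive-gain observer-based stabilization of stochastic strict-feedback systems with sensor uncertainty,'' \emph{Automatica}, vol. 120, 2020.
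\bibitem{koo} M.-S. Koo and H.-L. Choi, ``Output feedback regulation of a class of lower triangular nonlinear systems with arbitrary unknown measurement sensitivity,'' \emph{Int. J. Control Autom. Syst.}, vol. 18, 2020.
\bibitem{cai} J. Cai, C. Wen, L. Xing, and Q. Yan, ``Decentralized backstepping control for interconnected systems with non-triangular structural uncertainties,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 3, 2023.
\bibitem{sun} L. Sun, Y. Song, and M. Lv, ``Decentralized dynamic event-triggered output-feedback control of stochastic non-triangular interconnected systems with unknown time-varying sensor sensitivity,'' arXiv:2412.04131, 2024.
\bibitem{kt} P. P. Khargonekar and A. Tannenbaum, ``Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 10, 1985.
\bibitem{kpt} P. P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 11, 1985.
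\bibitem{blanchini} F. Blanchini and A. Megretski, ``Robust state feedback control of LTV systems: Nonlinear is better than linear,'' \emph{IEEE Trans. Autom. Control}, vol. 44, no. 4, 1999.
\bibitem{ding} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' \emph{Ann. Appl. Probab.}, vol. 29, no. 4, pp. 1963--1992, 2019.
\bibitem{hazan} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. Conf. Learning Theory}, 2021.
\bibitem{ho} D. Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.
\bibitem{brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 7, 2000.
\bibitem{kostina} V. Kostina, Y. Peres, G. Ranade, and M. Sellke, ``Exact minimum number of bits to stabilize a linear system,'' arXiv:1807.07686, 2018.
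\bibitem{casini} M. Casini, A. Garulli, and A. Vicino, ``Adaptive threshold selection for set membership state estimation with quantized measurements,'' arXiv:2311.00611, 2023.
\bibitem{karatzas} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\end{thebibliography}
\end{document}
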